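# A Short Proof of the Private to Non-Private Reduction for Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

Arbas, Ashtiani & Liaw showed that any algorithm for learning the parameters of a mixture of $k$ Gaussians in $\mathbb{R}^d$ can be made $(\varepsilon,\delta)$-differentially private with polynomial overhead, even when the parameters are unbounded. We give a short proof of their theorem. It rests on one fact: in every dimension, two Gaussians within total variation distance $c\,\varepsilon/\ln(4/\delta)$, for a universal $c>0$, are $(\varepsilon,\delta)$-indistinguishable. A stable estimate of a mixture can therefore be privatized by sampling from its components and refitting them, because all the samples together form a single Gaussian vector. The proof needs no separate noise mechanisms for weights, means and covariances, no advanced composition, and no distance between parameters. It keeps the original privacy, sample and time guarantees, and relaxes the accuracy required of the non-private learner by a factor of order $\sqrt d$.

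## 1 Introduction

A Gaussian Mixture Model (GMM) is specified by $k$ triples $(w_j,\mu_j,\Sigma_j)$, each consisting of a weight, a mean and a covariance matrix. Parameter learning asks for an approximation of these triples, up to their order, from independent samples. For fixed $k$, Moitra & Valiant [MV10] solved this problem in polynomial time under minimal separation. Arbas, Ashtiani & Liaw [AAL23] then showed that any such learner can be made differentially private (DP) in a blackbox manner.

Their reduction runs the learner on disjoint blocks of data, tests privately that the answers agree, and releases a noisy copy of one answer. The test is easy to analyze. Most of the proof concerns the noise. Closeness in total variation (TV) is converted into closeness of parameters, each of the three kinds of parameter receives its own mechanism, and the resulting $3k$ guarantees are composed. Two substantial ingredients are imported: a TV lower bound from [DMR18] and a covariance mechanism from [AL22].

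> Can privacy be deduced directly from the total variation guarantee of the non-private learner?

We show that it can, which gives a short proof of the main theorem of [AAL23]. The formal statement is Theorem 4.2.

**Theorem 1.1** (**Private to Non-Private Reduction, Informal** [AAL23]). *Every learner for the parameters of a class of GMMs can be turned into an $(\varepsilon,\delta)$-DP learner for that class, with time and sample overhead polynomial in $d$ and $k$.*

### 1.1 Related Work

**Private Learning of Gaussians and GMMs.** The outer algorithm used here is the private populous estimator of [AAL23], specialized to a metric. It descends from subsample-and-aggregate [NRS07], propose-test-release [DL09], and the framework of Ashtiani & Liaw [AL22]. Shuffling the components and comparing mixtures by bipartite matching are also ideas of [AAL23].

Privatizing a stable covariance estimate by sampling from it is due to Alabi et al. [AKTVZ22]. We apply their mechanism to weights, means and covariances at once. Zare Moayedi, Yassaee & Ebrahimi [ZYE26] analyze the joint release of many samples for a single Gaussian, with a privacy cost that grows as the square root of their number.

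**General Reductions.** Afzali et al. [AABKLMS26] prove that every class learnable in TV distance is privately learnable, by coupling synthetic datasets drawn from the block estimates. Their synthetic data could also be fed to a parameter learner, but this does not give Theorem 4.2. The learner would be called at an accuracy inversely proportional to its own sample complexity, which can be exponential in $k$. Their main theorems also do not bound the running time.

**Likelihood Ratios of Gaussians.** The log-likelihood ratio of two Gaussians is a quadratic polynomial. Its concentration is a familiar way to prove privacy [BGSUZ21; AL22], and Wei et al. [WLMZ23] use it to express the privacy profile exactly. Anti-concentration of polynomial log-likelihood ratios gives TV lower bounds in truncated statistics [KTZ19; DKTZ21]. Theorem 1.4 below combines these two observations. Its statement could also be assembled from [AAL23, Theorem 1.8] and [AL22, Lemma D.2]. Our contribution is a direct proof of it, and the observation that one application to the whole synthetic sample does all the masking.

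### 1.2 Preliminaries

All Gaussians have positive-definite covariance. A GMM is a tuple $F=(w_j,\mu_j,\Sigma_j)_{j=1}^k$ whose weights are non-negative and sum to one. For distributions $P,Q$ with densities $p,q$, the TV and Hellinger distances are
$$d_{\mathrm{TV}}(P,Q)=\tfrac12\|p-q\|_1,\qquad H(P,Q)=\|\sqrt p-\sqrt q\|_2 .$$

**Definition 1.2** (Distances between GMMs). To the $j$-th component of $F$ associate the Gaussian $G_j=\mathcal N(w_j,1)\otimes\mathcal N(\mu_j,\Sigma_j)$ on $\mathbb R^{d+1}$. With $\pi$ ranging over permutations of $[k]$, let
$$\mathrm{dist}_{\mathrm{GMM}}(F,F')=\min_\pi\max_j\max\Big\{|w_j-w'_{\pi(j)}|,\ d_{\mathrm{TV}}\big(\mathcal N(\mu_j,\Sigma_j),\mathcal N(\mu'_{\pi(j)},\Sigma'_{\pi(j)})\big)\Big\},$$
$$\mathrm{dist}_H(F,F')=\min_\pi\max_j H(G_j,G'_{\pi(j)}).$$

The first is the error measure of [MV10; AAL23]. The algorithm uses the second because it is easy to compute. Both satisfy the triangle inequality, as one sees by composing permutations.

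Running times count real operations, including elementary functions and draws from standard one-dimensional distributions (see Remark D.1).

### 1.3 Differential Privacy Basics

**Definition 1.3** ([DMNS06; DR14]). Distributions $P,Q$ are *$(\varepsilon,\delta)$-indistinguishable* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for every event $E$. An algorithm is *$(\varepsilon,\delta)$-DP* if its output distributions on any two datasets differing in one entry are $(\varepsilon,\delta)$-indistinguishable.

Indistinguishability is preserved by applying the same randomized map to both sides (post-processing) and by averaging over shared randomness. For a pair of independent outputs, the parameters add (basic composition) [DR14]. Throughout, $\alpha,\beta,\varepsilon,\delta\in(0,1)$.

### 1.4 Techniques

For general distributions, $(\varepsilon,\delta)$-indistinguishability follows from a TV bound only when that bound is at most $\delta$. For Gaussians, the dependence on $\delta$ is logarithmic.

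**Theorem 1.4.** *There is a universal constant $K\ge1$ such that any two Gaussians $P,Q$, in any dimension, satisfy the following.*

1. *$H(P,Q)\le K\, d_{\mathrm{TV}}(P,Q)$.*
2. *If $d_{\mathrm{TV}}(P,Q)\le \dfrac{\varepsilon}{3K\ln(4/\delta)}$, then $P$ and $Q$ are $(\varepsilon,\delta)$-indistinguishable.*

The reason is that a quadratic polynomial of a Gaussian vector has only one scale, its $L^2$ norm. It reaches half that scale with constant probability, and it has exponential tails beyond it. For the polynomial $\ln(p/q)$, the first property bounds the scale by the TV distance, and the second then gives privacy. Appendix B derives both from a one-dimensional Gaussian integral. We do not optimize constants.

To mask a mixture, we draw $n$ points from each $G_j$ and refit. By part 1, mixtures at distance $\gamma$ give samples at TV distance $O(\gamma\sqrt{kn})$. The whole sample is Gaussian, so part 2 applies to it. Accuracy is then just the non-private analysis of the empirical mean and covariance.

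## 2 Selecting a Populous Estimate

This section recalls the estimator of [AAL23] in the form we need. Let $\mathrm{dist}$ be a pseudometric on a set $\mathcal Y$, and put
$$R=\frac2\varepsilon\ln\Big(1+\frac{e^\varepsilon-1}{2\delta}\Big),\qquad t=\max\{5,\lceil10R\rceil\}.\tag{2.1}$$

---
**Algorithm 1** Private Populous Estimator

**Input:** A dataset, an algorithm $\mathcal A$ with outputs in $\mathcal Y$, a randomized map $\mathcal B$ on $\mathcal Y$, a radius $\rho>0$.

1. Split the data into $t$ equal blocks and run $\mathcal A$ on each, obtaining $Y_1,\dots,Y_t$.
2. Let $I_i=\{\ell:\mathrm{dist}(Y_i,Y_\ell)\le\rho/2\}$ and $S=\frac1t\sum_i|I_i|$.
3. Draw $Z$ with density proportional to $e^{-\varepsilon|z|/2}$ on $[-R,R]$. If $S+Z<t-R$, return $\bot$.
4. Return $\mathcal B(Y_i)$, where $i$ is the first index maximizing $|I_i|$.

---

**Theorem 2.1.** *Suppose that $\mathcal B(Y)$ and $\mathcal B(Y')$ are $(\varepsilon,\delta)$-indistinguishable whenever $\mathrm{dist}(Y,Y')\le\rho$.*

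- **Privacy.** *Algorithm 1 is $(2\varepsilon,2\delta)$-DP.*
- **Utility.** *If $\mathrm{dist}(Y_i,Y_\ell)\le\rho/2$ for all $i,\ell$, then it returns $\mathcal B(Y_1)$.*

Appendix C gives the proof.

## 3 Masking a GMM by Resampling

With $C_0$ the universal constant of Fact A.3, set
$$n=\Big\lceil\frac{16C_0\,d\,\big(d+1+\ln(4k/\beta)\big)}{\alpha^2}\Big\rceil,\qquad \rho=\frac{\varepsilon}{3K\sqrt{kn}\,\ln(4/\delta)}.\tag{3.1}$$

---
**Algorithm 2** Resampling Mechanism $\mathcal B$

**Input:** A GMM $F$, with associated Gaussians $G_1,\dots,G_k$.

1. Independently draw $n$ points from each $G_j$.
2. For each $j$, let $\hat w_j$ be the empirical mean of the first coordinate. Let $\hat\mu_j,\hat\Sigma_j$ be the empirical mean and covariance of the other $d$ coordinates.
3. Let $\tilde w_j=\max\{\hat w_j-\theta,0\}$, where $\theta$ is the unique real number for which $\sum_j\tilde w_j=1$.
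4. Return the triples $(\tilde w_j,\hat\mu_j,\hat\Sigma_j)$ in uniformly random order.

---

Since $n>d$, the output is almost surely a GMM.

**Lemma 3.1** (Privacy). *If $\mathrm{dist}_H(F,F')\le\rho$, then $\mathcal B(F)$ and $\mathcal B(F')$ are $(\varepsilon,\delta)$-indistinguishable.*

*Proof.* Reordering $F'$ does not change the law of $\mathcal B(F')$, so assume $H(G_j,G_j')\le\rho$ for all $j$. Line 1 draws a single vector from the Gaussian $P=\bigotimes_jG_j^{\otimes n}$ or from the Gaussian $P'=\bigotimes_j(G_j')^{\otimes n}$. By Fact A.1,
$$d_{\mathrm{TV}}(P,P')\le H(P,P')\le\sqrt{kn}\,\rho=\frac{\varepsilon}{3K\ln(4/\delta)}.$$
By Theorem 1.4, $P$ and $P'$ are $(\varepsilon,\delta)$-indistinguishable. Lines 2–4 are post-processing. □

The next lemma does not involve privacy. It is proved in Appendix D.

**Lemma 3.2** (Accuracy and Running Time).

1. *For every GMM $F$, with probability at least $1-\beta/2$ we have $\mathrm{dist}_{\mathrm{GMM}}(\mathcal B(F),F)\le\alpha/2$.*
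2. *One can sample $\mathcal B(F)$ in time $O(kd^3+k\log k)$, and decide whether $\mathrm{dist}_H(F,F')\le\rho/2$ in time $O(k^2d^3+k^3)$.*

## 4 Privately Learning GMMs

**Definition 4.1** (Parameter Learning). An algorithm that outputs GMMs *learns the parameters* of a class $\mathcal F$ with $m(\alpha,\beta,k,d)$ samples if the following holds for all $\alpha,\beta$ and all $F^*\in\mathcal F$. Given that many i.i.d. samples from $F^*$, its output $\hat F$ satisfies $\mathrm{dist}_{\mathrm{GMM}}(\hat F,F^*)<\alpha$ with probability at least $1-\beta$.

A failure symbol or an invalid output can always be replaced by a fixed GMM.

**Theorem 4.2** (Private to Non-Private Reduction). *There is a universal constant $C$ with the following property. Let $\mathcal F$ be any class of GMMs with $k$ components in $\mathbb R^d$, and let $\mathcal A$ learn its parameters with $m(\cdot)$ samples. Let $t=O(\log(2/\delta)/\varepsilon)$ be as in (2.1), and let*
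$$0<\gamma\le\frac{\varepsilon\alpha}{C\sqrt{kd\,(d+\ln(4k/\beta))}\;\ln(4/\delta)}.\tag{4.1}$$
*Then there is an algorithm $\mathcal A_{\mathrm{private}}$ such that:*

1. *It is $(2\varepsilon,2\delta)$-DP.*
2. *It learns the parameters of $\mathcal F$, to error $\alpha$ with failure probability $\beta$, from $t\cdot m(\gamma,\beta/2t,k,d)$ samples.*
3. *Its running time is $O\big(t\,T_{\mathcal A}+t^2(k^2d^3+k^3)\big)$, where $T_{\mathcal A}$ is the time of one call to $\mathcal A$.*

*Proof.* Run Algorithm 1 with $\mathrm{dist}_H$, the mechanism $\mathcal B$ of Algorithm 2, the radius $\rho$ of (3.1), and blocks of size $m(\gamma,\beta/2t,k,d)$. Privacy follows from Theorem 2.1 and Lemma 3.1. The running time follows from Lemma 3.2.

For accuracy, take $C$ large enough that (4.1) implies $\gamma\le\min\{\rho/8K,\ \alpha/2\}$. TV distance is subadditive over products, and $d_{\mathrm{TV}}(\mathcal N(w,1),\mathcal N(w',1))\le|w-w'|$. Part 1 of Theorem 1.4 therefore gives
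$$\mathrm{dist}_H\le2K\,\mathrm{dist}_{\mathrm{GMM}}.$$
With probability at least $1-\beta/2$, all $t$ estimates satisfy $\mathrm{dist}_{\mathrm{GMM}}(Y_i,F^*)<\gamma$. In that case $\mathrm{dist}_H(Y_i,Y_\ell)\le4K\gamma\le\rho/2$ for all $i,\ell$, so the output is $\mathcal B(Y_1)$. By Lemma 3.2, except with a further probability $\beta/2$, its distance from $F^*$ is less than $\alpha/2+\gamma\le\alpha$. □

**Remark 4.3.** Theorem 6.2 of [AAL23] has the same $t$ and the same expression for the number of samples. It assumes $\varepsilon<\ln(2)/3$, gives $(2\varepsilon,4e^\varepsilon\delta)$-DP, has $k^3\log k$ in place of $k^3$, and requires
$$\gamma\le\frac{\varepsilon\alpha}{C_2\sqrt{k\ln(2/\delta)}\sqrt{d^2(d+\ln(12k/\beta))\ln(12k/\delta)}}$$
for a large constant $C_2$. Since $\ln^2(4/\delta)\le2\ln(2/\delta)\ln(12k/\delta)$, every such $\gamma$ satisfies (4.1) when $C_2\ge\sqrt2\,C$, with a factor $\sqrt d$ to spare. Thus Theorem 4.2 implies that theorem.

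### 4.1 Application

Call a GMM *$\gamma$-statistically learnable* if all its weights, and all TV distances between distinct components, are at least $\gamma$.

**Theorem 4.4** ([MV10]). *For fixed $k$, the parameters of a $\gamma$-statistically learnable GMM can be learned to error $\gamma$, with failure probability $\beta$, using $\mathrm{poly}(d/\gamma\beta)$ samples and time.*

**Corollary 4.5** ([AAL23]). *For fixed $k$, the parameters of an $\alpha$-statistically learnable GMM can be learned under $(\varepsilon,\delta)$-DP to error $\alpha$, with failure probability $\beta$, using $\mathrm{poly}(d\log(2/\delta)/\alpha\beta\varepsilon)$ samples and time.*

*Proof.* Apply Theorem 4.2 with $(\varepsilon/2,\delta/2)$ and equality in (4.1). Its proof calls $\mathcal A$ only at accuracy $\gamma\le\alpha$, where Theorem 4.4 applies. □

## A Standard Facts

**Fact A.1.** *We have $d_{\mathrm{TV}}\le H\le\sqrt2$ and $H^2(\bigotimes_iP_i,\bigotimes_iQ_i)\le\sum_iH^2(P_i,Q_i)$. For $P=\mathcal N(\mu,\Sigma)$, $Q=\mathcal N(\mu',\Sigma')$ and $\bar\Sigma=(\Sigma+\Sigma')/2$,*
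$$1-\tfrac12H^2(P,Q)=\frac{(\det\Sigma\det\Sigma')^{1/4}}{(\det\bar\Sigma)^{1/2}}\exp\Big(-\tfrac18(\mu-\mu')^\top\bar\Sigma^{-1}(\mu-\mu')\Big).$$

**Fact A.2** (Pinsker's Inequality for Gaussians). *If $\Sigma$ has eigenvalues $\lambda_1,\dots,\lambda_d\ge1/2$, then*
$$4\,d_{\mathrm{TV}}^2\big(\mathcal N(\mu,\Sigma),\mathcal N(0,I)\big)\le\|\mu\|_2^2+\sum_i(\lambda_i-1-\ln\lambda_i)\le\|\mu\|_2^2+\sum_i(\lambda_i-1)^2.$$

**Fact A.3** (see [Ver18], Theorems 3.1.1 and 4.6.1). *There is a universal $C_0\ge1$ such that the following holds for $\eta\in(0,1)$ and $n\ge C_0(D+\ln(2/\beta))/\eta^2$. With probability at least $1-\beta$, the empirical mean of $n$ independent draws from $\mathcal N(0,I_D)$ has norm at most $\eta$, and their empirical covariance is within $\eta$ of $I_D$ in spectral norm.*

**Fact A.4** (Bartlett Decomposition; [Mui82], Chapter 3). *The empirical mean and covariance of $n>d$ independent draws from $\mathcal N(\mu,MM^\top)$ on $\mathbb R^d$ are independent. They are distributed as $\mathcal N(\mu,MM^\top/n)$ and $MTT^\top M^\top/n$. Here $T$ is lower triangular with independent entries, standard normal below the diagonal, and $T_{ii}$ is the square root of a $\chi^2_{n-i}$ variable.*

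## B TV Distance and Indistinguishability of Gaussians

The following lemma is the degree-two case of the classical equivalence of moments of Gaussian polynomials [Jan97]. We include its proof.

**Lemma B.1.** *Let $f$ be a polynomial of degree at most two in a Gaussian vector, with $\sigma^2=\mathbb E f^2>0$. Then*
$$\mathbb E\,e^{|f|/3\sigma}\le4\qquad\text{and}\qquad\mathbb P\big[|f|\ge\sigma/2\big]\ge2^{-14}.$$

*Proof.* Scale so that $\sigma=1$. After whitening and a rotation,
$$f=a+\sum_i\big(b_ig_i+c_i(g_i^2-1)\big),\qquad a^2+\sum_i(b_i^2+2c_i^2)=1,$$
with independent standard normal $g_i$. Let $s=\pm1/3$ and $u_i=2sc_i$, so that $|u_i|\le1/2$. Completing the square gives
$$\ln\mathbb E\,e^{s(b_ig_i+c_i(g_i^2-1))}=\frac{s^2b_i^2}{2(1-u_i)}+\frac{-u_i-\ln(1-u_i)}2\le s^2b_i^2+\frac{u_i^2}2=s^2(b_i^2+2c_i^2).$$
Hence $\mathbb Ee^{sf}\le e^{1/3+1/9}<2$. Adding the bounds for the two signs proves the first claim.

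Since $x^4\le24e^{x}$ for $x\ge0$, the first claim gives $\mathbb Ef^4\le3^4\cdot24\cdot4=7776$. The Paley–Zygmund inequality for $f^2$ now yields $\mathbb P[f^2\ge1/4]\ge(3/4)^2/7776>2^{-14}$. □

*Proof of Theorem 1.4.* Take $K=2^{17}$ and write $\tau=d_{\mathrm{TV}}(P,Q)$. If $\tau=0$ there is nothing to prove. If $K\tau\ge2$, part 1 holds because $H\le\sqrt2$, and the hypothesis of part 2 fails. So assume $0<K\tau<2$.

The function $L=\ln(p/q)$ is a polynomial of degree at most two. Let $\sigma^2=\mathbb E_PL^2$. Using $|1-e^{-L}|\ge1-e^{-|L|}$ and Lemma B.1,
$$2\tau=\mathbb E_P\big|1-e^{-L}\big|\ge2^{-14}\big(1-e^{-\sigma/2}\big)\ge2^{-16}\min\{\sigma,2\}.$$
As $K\tau<2$, this forces $\sigma\le K\tau$. Exchanging $P$ and $Q$ gives $\mathbb E_QL^2\le(K\tau)^2$ as well.

*Part 1.* The mean value theorem for $x\mapsto e^{x/2}$ gives $(\sqrt p-\sqrt q)^2\le\frac14\max\{p,q\}L^2$. Therefore
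$$H^2(P,Q)\le\tfrac14\big(\mathbb E_PL^2+\mathbb E_QL^2\big)\le(K\tau)^2.$$

*Part 2.* By Markov's inequality and Lemma B.1,
$$P[L>\varepsilon]\le4e^{-\varepsilon/3\sigma}\le4e^{-\varepsilon/3K\tau}\le\delta.$$
Outside this event, $p\le e^\varepsilon q$. Hence $P(E)\le e^\varepsilon Q(E)+\delta$ for every event $E$. The reverse inequality follows by symmetry. □

## C Missing Proofs from Section 2

*Proof of Theorem 2.1.* **Utility.** Here every $I_i$ equals $[t]$. So $S=t$, the test in Line 3 passes, and Line 4 selects $i=1$.

**Privacy.** Take two datasets differing in one entry, and fix the coins of all calls to $\mathcal A$. The lists $(Y_\ell)$ and $(Y'_\ell)$ then differ in at most one position. That position belongs to fewer than $2t$ ordered pairs, so $|S-S'|\le2$.

Line 3 is the truncated Laplace mechanism [GDGK18]. The densities of $S+Z$ and $S'+Z$ are within a factor $e^\varepsilon$ on their common support. Outside it, each has mass at most
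$$\mathbb P[Z>R-2]\le\frac{\int_{R-2}^Re^{-\varepsilon z/2}\,dz}{2\int_0^Re^{-\varepsilon z/2}\,dz}=\frac{e^\varepsilon-1}{2(e^{\varepsilon R/2}-1)}=\delta.$$
So the two test outcomes are $(\varepsilon,\delta)$-indistinguishable.

If one test passes with probability zero, the other passes with probability at most $\delta$. The outputs are then within TV distance $\delta$, and we are done.

Otherwise $S,S'\ge t-2R\ge0.8t$. The indices $i,i'$ selected in Line 4 then satisfy $|I_i|,|I'_{i'}|\ge0.8t$, so these two sets share at least $0.6t\ge3$ indices. Some shared index $\ell$ has $Y_\ell=Y'_\ell$, and hence $\mathrm{dist}(Y_i,Y'_{i'})\le\rho$. Thus $\mathcal B(Y_i)$ and $\mathcal B(Y'_{i'})$ are $(\varepsilon,\delta)$-indistinguishable. They are independent of the tests, so basic composition finishes the proof. □

## D Missing Proofs from Section 3

*Proof of Lemma 3.2.* **Accuracy.** Let $\eta=\alpha/(4\sqrt d)$. Whiten the points drawn from $G_j$ by the map $(x_0,x)\mapsto(x_0-w_j,\ \Sigma_j^{-1/2}(x-\mu_j))$, which commutes with refitting and preserves TV distance. Apply Fact A.3 with $D=d+1$ and failure probability $\beta/2k$, and then Fact A.2. With probability at least $1-\beta/2$, every $j$ satisfies
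$$|\hat w_j-w_j|\le\eta,\qquad d_{\mathrm{TV}}\big(\mathcal N(\hat\mu_j,\hat\Sigma_j),\mathcal N(\mu_j,\Sigma_j)\big)\le\tfrac12\sqrt{d+1}\,\eta\le\alpha/2.$$
On this event, $\sum_j\max\{\hat w_j-x,0\}$ is at least $1$ at $x=-\eta$ and at most $1$ at $x=\eta$. So $|\theta|\le\eta$, and $|\tilde w_j-w_j|\le2\eta\le\alpha/2$.

**Running time.** The points of Line 1 need not be generated. By Fact A.4, the statistics of Line 2 can be sampled directly in time $O(d^3)$ per component, with $M$ a Cholesky factor of $\Sigma_j$. Lines 3 and 4 take time $O(k\log k)$ by sorting.

To decide whether $\mathrm{dist}_H(F,F')\le\rho/2$, compute the $k^2$ values $H(G_j,G'_\ell)$ by Fact A.1, each in time $O(d^3)$. Then check in time $O(k^3)$ whether the pairs with value at most $\rho/2$ contain a perfect matching. □

**Remark D.1.** Fact A.4 uses chi-square draws, which [AAL23] does not. Their theorem follows, with worst-case running time, even if such draws are not unit-cost operations.

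Cheng's rejection sampler [Che77] produces an exact $\chi^2_\nu$ variable, for any $\nu>2$, from uniform draws. Each trial has constant cost and succeeds with at least a universal constant probability. By a Chernoff bound, $O(kd+\log(2/\delta))=O(kd+t)$ trials produce all $kd$ variables except with probability $\delta/2$. If this budget runs out, return the selected estimate unmasked.

This cannot hurt accuracy, and it changes the output law by at most $\delta/2$ in TV distance. The additive privacy parameter becomes $2\delta+(1+e^{2\varepsilon})\delta/2\le4e^\varepsilon\delta$, as in [AAL23].
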